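# When To Test, Almost Optimally?

Claude

*Autonomous unpublished manuscript*

## An Approximation Scheme for Troubleshooting with Postponed System Test

**Abstract.** In single-fault troubleshooting with independent actions and a costly system test, it can pay to perform several actions before testing. Ottosen and Jensen gave a $\Theta(n^3)$ time algorithm that is optimal on non-reorderable models, and the general problem has since been shown NP-hard. We describe an algorithm that comes within a factor $1+\varepsilon$ of the optimum on every model of this scenario, using $O(n\lg n)+2^{O(\varepsilon^{-1/3}\lg^5(1/\varepsilon))}$ arithmetic operations. We also prove that the exponent $1/3$ cannot be lowered unless the Exponential Time Hypothesis fails. Both results carry over to serial batching on one machine with total weighted completion time.

## Introduction

Suppose that a machine has stopped, and that the only way to learn whether a repair has worked is an expensive trial run. A trial after every repair wastes trials, while a single trial at the end wastes repairs. You must therefore decide both how to order the repairs and how to group them.

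When tests are free, it is optimal to sort the actions by probability over cost (Smith, 1956), (Kadane and Simon, 1977). Costly tests were studied in (Ottosen and Jensen, 2010), which conjectured NP-hardness and asked for performance guarantees. Hardness was proved in (Lín, 2011). If the repair probabilities sum to one, the scenario is the scheduling problem $1|s\text{-batch}|\sum w_jC_j$; see (Lín, 2015). That problem is strongly NP-hard, takes linear time for a fixed order (Albers and Brucker, 1993), and has a 2-approximation (Bein et al., 2007).

A related scenario has components that fail independently. There, series systems admit a polynomial-time approximation scheme (Segev and Shaposhnik, 2022), and a non-adaptive testing order can be batched at an additive loss of $1/\sqrt2$ in the ratio (Tan et al., 2024). We know of no earlier approximation scheme for the single-fault scenario or its scheduling form. The closest result in kind is (Chen et al., 2021), which finds the optimal exponent $1/2$ for $\ell_q$-norm load balancing. As in that work, we exploit errors that are only of second order.

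We make the usual assumptions: exactly one fault is present, different actions address different faults, a failed action is useless to repeat, and no new faults arise. A model is then given by the following parameters:

1. Actions $1,\dots,n$ with costs $c_j>0$ and repair probabilities $p_j\ge0$.
2. The probability $q=1-\sum_jp_j\ge0$ that no action helps.
3. The cost $D>0$ of the system test.

For a set $A$ of actions, $c(A)$ and $p(A)$ denote its total cost and probability. A *troubleshooting sequence* is an ordered partition $\langle A_1,\dots,A_m\rangle$ of the actions into *compound actions*, each followed by a test. We call $h$ the *position* of $A_h$ and write

$$C_h=c(A_h),\quad P_h=p(A_h),\quad T_h=\sum_{g\le h}(C_g+D),\quad R_h=q+\sum_{g\ge h}P_g .$$

**Definition 1.** The *expected cost of repair* of the sequence is

$$\mathrm{ECR}=\sum_h(C_h+D)R_h=\sum_hP_hT_h+qT_m .\tag{1}$$

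Scaling all $p_j$ and $q$ by a common factor scales every ECR, so we also allow unnormalized *weights*. We allow empty compound actions as well, since deleting one never increases the ECR.

A model is *non-reorderable* if its actions can be numbered so that $p_1\ge\dots\ge p_n$ and $c_1\le\dots\le c_n$.

**Theorem 1** (Ottosen and Jensen (2010))**.** *In a non-reorderable model, some optimal sequence consists of consecutive blocks of this order, and it can be found in $\Theta(n^3)$ time.*

Their example below shows that the natural orders can fail on other models.

**Example 1.** Let $p=(0.15,0.35,0.5)$, $c=(1,2,3)$ and $D=2$. Sorting by $p_j/c_j$ or by $p_j/(c_j+D)$ and partitioning optimally gives ECR $7.45$. The sequence $\langle\{1,3\},\{2\}\rangle$ has ECR $7.4$.

We shall remove the restriction on the model at an arbitrarily small loss, and determine what this costs in running time. Comparisons and rounding count as arithmetic operations. The Exponential Time Hypothesis (ETH) says that there is a $\delta>0$ such that 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$.

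**Theorem 2.** *For every model and every $0<\varepsilon\le1/2$, a sequence with ECR at most $1+\varepsilon$ times the optimum can be computed deterministically with*

$$O(n\lg n)+2^{O(\varepsilon^{-1/3}\lg^5(1/\varepsilon))}$$

*arithmetic operations.*

**Theorem 3.** *Assume ETH and let $\beta<1/3$. No algorithm achieves the factor $1+\varepsilon$, for all $\varepsilon$, in time $2^{O(\varepsilon^{-\beta})}$ times a polynomial in the input size. This holds even for models with $q=0$.*

## Reduction To Small Models

In this section we shall make the size of the model independent of $n$. The techniques are standard in scheduling; compare (Afrati et al., 1999).

**Definition 2.** A model is *$N$-bounded* if all $c_j$ and $p_j$ are positive integers, $\sum_jc_j\le N$ and $\sum_jp_j\le N$.

**Lemma 1.** *Let $1/\varepsilon\ge2$ be an integer. With $O(n\lg n)$ operations, finding a $(1+O(\varepsilon))$-approximation for any model reduces to finding one for a single $O(\varepsilon^{-9})$-bounded model.*

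*Proof.* *Step 1: removing the tail.* Sort the actions by descending $p_j/c_j$. Put $S_j=c_1+\dots+c_j$ and $\Theta=D/\varepsilon^3$. The *head* is $A=\{j:S_j\le\Theta\}$, and the other actions form the *tail*. Let $q'=1-p(A)$, and let $\mathrm{opt}(A,x)$ be the optimum for $A$ with $x$ in place of $q$. If the tail is empty we go to Step 2. Otherwise put

$$\Lambda=\sum_{j\notin A}p_jS_j+qS_n\ge q'\Theta .$$

Every sequence has ECR at least $\mathrm{opt}(A,0)+\Lambda$. To see this, expand (1). The terms $p_jc_i$ and $p_jD$ with $i,j\in A$ sum to at least $\mathrm{opt}(A,0)$. For $j\notin A$ the term $p_jc_j$ occurs, and for each $i<j$ so does either $p_jc_i$ or $p_ic_j\ge p_jc_i$. Finally $qT_m\ge qS_n$.

Group the tail by the value of $\lfloor S_j/(\varepsilon\Theta)\rfloor$. At most $S_j/(\varepsilon\Theta)$ groups occur up to and including that of $j$. Within the tail, that group therefore ends by time $(1+2\varepsilon)S_j-c(A)$. Thus the tail has ECR at most $(1+2\varepsilon)\Lambda-q'c(A)$.

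Next take a sequence attaining $\mathrm{opt}(A,0)$, and merge the positions with equal $\lfloor\log_{1+\varepsilon}(1+(C_1+\dots+C_h)/D)\rfloor$. This leaves $O(\varepsilon^{-2})$ positions and delays each action by a factor of at most $1+\varepsilon$. Hence

$$\mathrm{opt}(A,q')\le(1+\varepsilon)\,\mathrm{opt}(A,0)+q'c(A)+O(\varepsilon)\Lambda .$$

When the tail is appended to a sequence for $(A,q')$, the two ECRs add. So it suffices to approximate the model $(A,q')$. Its total weight is $1$, and every sequence for it has ECR at least $D$ unless $A$ is empty.

*Step 2: bundling.* Call an action small if it costs less than $\varepsilon D$. In sorted order, join the small actions into bundles with cost in $[\varepsilon D,2\varepsilon D)$; the last bundle may be cheaper. Given a sequence, let $z_h$ be the cost of the small actions in its first $h$ positions. Put each bundle in the first position $h$ for which $z_h$ exceeds the total cost of the earlier bundles.

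The first $h$ positions now hold an initial part of the sorted small actions, with cost in $[z_h,z_h+2\varepsilon D)$. By the sorting, their weight has not decreased. Thus no $R_h$ increases, so the last expression in (1) does not increase when evaluated with the new weights and the old times. Each $T_h$ grows by at most $2\varepsilon D\le2\varepsilon T_h$. Treating bundles as actions therefore loses a factor of at most $1+2\varepsilon$, and it leaves at most $\varepsilon^{-4}+1$ actions.

*Step 3: rounding.* Round costs up to multiples of $\varepsilon^5D$, and weights up to positive multiples of $\varepsilon^9$. Each $T_h$ grows by $O(\varepsilon D)$, and the total weight grows by $O(\varepsilon^5)$. Without empty positions we have $T_h=O(\varepsilon^{-4}D)$, so every ECR grows by $O(\varepsilon D)$. Rescaling gives an $O(\varepsilon^{-9})$-bounded model. □

## Cutting A Sequence In Two

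Theorem 1 leads to a fast algorithm because few sets can make up the beginning of the sequence. We shall prove an approximate version of this property for all $N$-bounded models. Fix a power of two $K\ge8$, and put $\ell=8K(1+\lfloor\lg N\rfloor)$.

**Definition 3.** A *segment* of a set $U$ of actions is an initial part of $U$ when sorted by some linear function of $(c_j,p_j)$, with ties broken by index. A *piece* is an intersection of at most five segments. A *simple* set is a union of at most $\ell$ pieces.

As the linear function rotates, the order changes in only $O(|U|^2)$ directions. The simple sets can therefore be listed in time $N^{O(\ell)}$.

A few positions will be too sensitive to alter. For these we prescribe the exact totals and postpone the choice of actions.

**Definition 4.** A *subproblem* $(I,U,q,H,\mathbf a,\mathbf b)$ consists of

- an interval $I$ of positions, a set $U$ of actions and a weight $q\ge0$,
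- a set $H$ of *reserved* positions, not necessarily inside $I$, and
- a *quota* $\mathbf a_h$ and a *total* $\mathbf b_h$ in $\{0,\dots,N\}^2$ for each $h\in H$.

A *solution* is a map $\sigma:U\to I\cup H$ such that the actions sent to each $h\in H$ have total cost and weight $\mathbf a_h$. Its *cost* is (1) taken over the positions of $I$. Here $(C_h,P_h)$ is $\mathbf b_h$ if $h\in H$, and is the cost and weight of $\sigma^{-1}(h)$ otherwise.

We first need three lemmas.

**Lemma 2.** *If each $(C_h,P_h)$ changes by $(\Delta C_h,\Delta P_h)$, then (1) changes by*

$$\sum_h(\Delta C_hR_h+\Delta P_hT_h)+\sum_{h\le g}\Delta C_h\Delta P_g .\tag{2}$$

*In particular, transferring amounts $(c,p)$ of any signs from position $h$ to position $g\ne h$ changes it by $c(R_g-R_h)+p(T_g-T_h)+cp$.*

*Proof.* Expand (1). For a transfer, the last sum in (2) is $cp+cp-cp$. □

For points $z=(c,u,y,t)$ and $z'=(c',u',y',t')$ define

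$$[z,z']=(c-c')(y-y')+(u-u')(t-t').$$

A family of points is *compatible* if $[z,z']\le0$ for all its pairs. The next lemma is a finite case of the extension theorem of Debrunner and Flor (1964).

**Lemma 3.** *Let $z_j=(c_j,u_j,y_j,t_j)$ be a finite non-empty compatible family, and let $c\in\mathbb R$. Some point $(c,u,y,0)$ with $y\ge\min_jy_j$ can be added so that the family stays compatible.*

*Proof.* Consider $\sum_j\lambda_j[(c,u,y,0),z_j]$, where $\lambda$ is a probability vector and $(u,y)$ lies in the convex hull of the points $(u_j,y_j)$. The expression is affine in $\lambda$ and in $(u,y)$. For $(u,y)=\sum_j\lambda_j(u_j,y_j)$ it equals $\frac12\sum_{i,j}\lambda_i\lambda_j[z_i,z_j]\le0$. By the minimax theorem, a single $(u,y)$ makes it non-positive for all $\lambda$. □

**Lemma 4.** *Let $a>0$. Suppose that finitely many points $z_j=(c_j,u_j,y_j,t_j)$ form a compatible family together with the origin, and that*

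$$a\le c_j<2a,\qquad|u_j|\le4c_j/K,\qquad y_j\ge-4a,\qquad|t_j|\ge Ka/2 .$$

*Then $[a,2a)$ can be divided into at most $7K$ intervals, called columns, each of length at most $a/K$ and each with a slope $\kappa$, such that the following holds. If $c_i,c_j$ lie in the same column, $t_i<0<t_j$ and $u_i-\kappa c_i\le u_j-\kappa c_j$, then*

$$-[z_i,z_j]\le\frac{16a(|t_i|+|t_j|)}{K^3}\qquad\text{and}\qquad|u_i-u_j|\le\frac{34a}{K^2}.$$

*Proof.* Use Lemma 3 repeatedly to add a point $(c,\psi(c),\phi(c),0)$ with $\phi(c)\ge-4a$ for every multiple $c$ of $a/K^2$ in $(0,3a]$. Compatibility with the origin gives $\phi\le0$. Compatibility among the new points makes $\phi$ non-increasing.

For an interval $[x,x+w)$ put $\eta=\phi(x-w)-\phi(x+2w)\in[0,4a]$. Divide $[a,2a)$ into $K$ equal intervals, and keep halving any interval with $w\eta>4a^2/K^2$. An interval of length $a/K^2$ is never halved, so all the values of $\phi$ that we use are defined.

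The values $\eta$ of the intervals of length $w$ sum to at most $12a$, so at most $3K^2w/a$ of these intervals are halved. Summing over $w=a/K,a/(2K),\dots$ gives at most $6K$ halvings. We obtain at most $7K$ columns, all with $w\eta\le4a^2/K^2$.

Fix a column. Let $\kappa=(\psi(x+2w)-\psi(x-w))/(3w)$, and change coordinates to

$$\bar u=u-\psi(x-w)-\kappa(c-x+w),\qquad\bar y=y+\kappa t-\phi(x-w).$$

This preserves $[\cdot,\cdot]$. Two of the added points become $(x-w,0,0,0)$ and $(x+2w,0,-\eta,0)$. For a point $z_k$ of the column, compatibility with these two says

$$\frac{\bar u_kt_k}{x+2w-c_k}-\eta\;\le\;\bar y_k\;\le\;-\frac{\bar u_kt_k}{c_k-x+w}.$$

Both denominators lie in $[w,2w]$, and so

$$\bar u_kt_k\le w\eta,\qquad|\bar y_k|\le\eta+|\bar u_kt_k|/w .\tag{3}$$

Now let $i,j$ be as in the statement. The first part of (3) gives

$$-\frac{2w\eta}{Ka}\le\bar u_i\le\bar u_j\le\frac{2w\eta}{Ka}\le\frac{8a}{K^3}.$$

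For $k\in\{i,j\}$ the second part then gives $|\bar y_k|\le4\eta|t_k|/(Ka)$. Since $(\bar u_j-\bar u_i)(t_j-t_i)\ge0$,

$$-[z_i,z_j]\le w(|\bar y_i|+|\bar y_j|)\le\frac{16a(|t_i|+|t_j|)}{K^3}.$$

Finally, compatibility with the origin gives $y_j\le4t_j/K$, and we have $4a\le8t_j/K$. Hence

$$|\kappa|t_j\le|\bar y_j|+|y_j|+|\phi(x-w)|\le(16+8+8)\,t_j/K .$$

It follows that $|u_i-u_j|\le16a/K^3+32w/K\le34a/K^2$. □

We can now prove the structural result.

**Theorem 4.** *Let a subproblem have optimal cost $V$, and split $I$ into a first interval $I_1$ and a second interval $I_2$. There exist a solution of cost at most $(1+256/K^3)V$, a set $H'\subseteq I\setminus H$ with $|H'|\le\ell$, and a simple set $S\subseteq U$ with the following property. An action placed outside $H\cup H'$ is placed in $I_1$ if and only if it belongs to $S$.*

*Proof.* Let $\sigma$ be optimal, and let $F$ be the set of actions placed in $I\setminus H$. If $I_1$ or $I_2$ holds no action of $F$, take $H'=\emptyset$ and $S=\emptyset$ or $S=U$, respectively. So assume that both hold one.

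*Step 1: consequences of optimality.* Let $\theta$ be the value of $T$ at the last position of $I_1$. Consider the points $(T_h,R_h)$ for $h\in\sigma(F)$. Their lower convex hull has an edge from some $h_1\in I_1$ to some $h_2\in I_2$. Its slope is negative because the weights are positive.

Rescale all weights so that this slope is $-1$. This affects neither ratios of costs nor which sets are simple. Put $\rho=R_{h_1}+T_{h_1}=R_{h_2}+T_{h_2}>\theta$. Define $u_j=p_j-c_j$ for $j\in U$, and for $j\in F$ define

$$t_j=T_{\sigma(j)}-\theta,\qquad y_j=R_{\sigma(j)}+T_{\sigma(j)}-\rho\ge0 .$$

Moving $j\in F$ to $h\in\{h_1,h_2\}$ does not lower the cost. Lemma 2 therefore gives $c_jy_j+u_j(T_{\sigma(j)}-T_h)\le c_jp_j$, which also holds if $\sigma(j)=h$. As $\theta$ lies between $T_{h_1}$ and $T_{h_2}$,

$$c_jy_j+u_jt_j\le c_jp_j\le2c_j^2+u_j^2/4 .\tag{4}$$

Swapping $i,j\in F$ does not lower the cost either. Let $\Delta$ denote the difference between the values for $j$ and $i$. Lemma 2 gives

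$$\Delta c\,\Delta y+\Delta u\,\Delta t\le\max(0,\Delta c\,\Delta p)\le2(\Delta c)^2+(\Delta u)^2/4 .\tag{5}$$

If $i$ and $j$ share a position, the left side is zero and (5) still holds. By (4) and (5), the origin and the points

$$z_j=(c_j,\;u_j,\;y_j-2c_j,\;t_j-u_j/4),\qquad j\in F,$$

form a compatible family.

*Step 2: reserving positions.* For $a=1,2,4,\dots$, let *class* $a$ consist of the actions with $a\le c_j<2a$. Put $Z=\{j\in U:|u_j|\le4c_j/K\}$ and $\Gamma=c(F\cap Z)$. Let $H'$ consist of

- for each class, the last $K$ positions of $I_1$ and the first $K$ positions of $I_2$ that hold an action of $F$ in that class (all of them if there are fewer), and
- the positions in which the actions of $F\cap Z$ cost more than $\Gamma/K$ in total.

Then $|H'|\le\ell$. Let $F'$ be the set of actions placed outside $H\cup H'$. An action $j\in F'$ of class $a$ has $t_j\le-Ka$ if it is in $I_1$, and $t_j\ge Ka$ if it is in $I_2$.

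If such an action has $u_jt_j\ge0$, then (4) gives $Ka|u_j|\le2a(c_j+|u_j|)$, and so $j\in Z$. Thus an action of $F'\setminus Z$ is in $I_1$ exactly when $u_j>4c_j/K$. It remains to treat $M=F'\cap Z$.

We shall use the bounds

$$\Gamma^2\le4V,\qquad\sum_{j\in M}c_j|t_j|\le3V .\tag{6}$$

Note that $p_j\ge c_j/2$ on $Z$. The first bound holds because $V$ is at least the sum of $c_ip_j$ over all $i,j\in F\cap Z$ with $\sigma(i)\le\sigma(j)$. For the second, $c_j|t_j|\le c_jR_{\sigma(j)}$ if $t_j<0$, since $y_j\ge0$ and $\rho>\theta$. If $t_j>0$, then $c_jt_j\le2p_jT_{\sigma(j)}$. The two forms of (1) bound the corresponding sums by $V$ and $2V$.

*Step 3: swapping.* For $j\in M$ of class $a$, the last coordinate of $z_j$ has the sign of $t_j$ and absolute value in $[Ka/2,2|t_j|]$. So Lemma 4 applies to each class of $M$.

For each column, sort $U$ by descending $u_j-\kappa c_j$. Choose a segment that contains exactly as many of the column's actions from $M$ as $\sigma$ places in $I_1$. Among these actions, pair each $i$ that is in $I_1$ but outside the segment with a distinct $j$ that is in $I_2$ but inside the segment. Every pair meets the conditions of Lemma 4. Swap all pairs of all columns simultaneously.

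Intersecting the segment with $Z$ and with the cost range of the column gives a piece. Let $S$ be the union of these pieces and of $\{j\in U:u_j>4c_j/K\}$. Then $S$ is simple, and the new solution has the required property.

*Step 4: the increase in cost.* We bound the two sums in (2). A pair contributes

$$-(\Delta c\,\Delta y+\Delta u\,\Delta t)\le-[z_i,z_j]\le\frac{32(c_i|t_i|+c_j|t_j|)}{K^3}$$

to the first sum. By (6), that sum is at most $96V/K^3$.

Let $\Gamma_h$ be the cost of the actions of $M$ that $\sigma$ places in position $h$. Then $\Gamma_h\le\Gamma/K$ and $\sum_h\Gamma_h\le\Gamma$. Lemma 4 gives $|\Delta C_h|\le\Gamma_h/K$ and $|\Delta P_h-\Delta C_h|\le34\Gamma_h/K^2$. Since $\sum_h\Delta C_h=0$, the second sum equals

$$\frac12\sum_h(\Delta C_h)^2+\sum_{h\le g}\Delta C_h(\Delta P_g-\Delta C_g)\le\frac{\Gamma^2}{2K^3}+\frac{34\Gamma^2}{K^3}\le\frac{138V}{K^3}.$$

The total increase is at most $234V/K^3$, as required. □

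## An Algorithm For The General Problem

Theorem 4 suggests that we halve the interval of positions and try every simple set. Algorithm 1 does this recursively.

**Algorithm 1** Recursive Cutting

```
 1: function Solve(I, U, q, H, a, b)
 2:   if |I| = 1 then return any solution, or "none" if there is none
 3:   Split I into halves I1 and I2
 4:   for all H' ⊆ I \ H with |H'| ≤ ℓ,
          and all values a_h = b_h ∈ {0,...,N}² for h ∈ H' do
 5:     for all simple S ⊆ U,
            and all splits a_h = a1_h + a2_h for h ∈ H ∪ H' do
 6:       Let σ2 = Solve(I2, U \ S, q, H ∪ H', a2, b)
 7:       if σ2 exists then
 8:         Let q1 = q + (sum of P_h over I2 under σ2)
 9:         Let σ1 = Solve(I1, S, q1, H ∪ H', a1, b)
10:         if σ1 exists then record σ1 ∪ σ2
11:   return the cheapest recorded solution, or "none"
```

**Lemma 5.** *If a subproblem has optimal cost $V$, then Algorithm 1 returns a solution of cost at most $(1+256/K^3)^{\lceil\lg|I|\rceil}V$. If initially $H=\emptyset$ and $|I|\le N$, it uses $2^{O(K\lg^4N)}$ operations.*

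*Proof.* Every recorded map meets the quotas. By the choice of $q_1$, its cost is the sum of the costs of $\sigma_1$ and $\sigma_2$. Moreover, $q_1$ is the same for all solutions $\sigma_2$, because the quotas determine how much weight is left for the unreserved positions.

We use induction on $|I|$. If $|I|=1$, all solutions have the same cost. Otherwise take the solution and the sets $H'$ and $S$ from Theorem 4. For $h\in H'$, let $\mathbf b_h$ be the cost and weight of position $h$ in that solution. Split each quota into the parts supplied by $S$ and by $U\setminus S$. The algorithm tries this choice. The two resulting subproblems have solutions whose costs sum to at most $(1+256/K^3)V$, and the induction hypothesis gives the bound.

The recursion has depth $O(\lg N)$, so $|H|=O(\ell\lg N)$ throughout. Each call therefore has $N^{O(\ell\lg N)}$ iterations. Line 2 is dynamic programming over the actions, storing the reachable vectors of partial sums at the reserved positions. It also takes $N^{O(\ell\lg N)}$ operations. The total is $N^{O(\ell\lg^2N)}=2^{O(K\lg^4N)}$. □

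*Proof of Theorem 2.* We may assume that $1/\varepsilon$ is an integer. Apply Lemma 1, so that $N=O(\varepsilon^{-9})$. Let $K\ge8$ be the least power of two with $K^3\ge256\lceil\lg N\rceil/\varepsilon$. For each $m\le N$, run Algorithm 1 on the whole reduced model with $I=\{1,\dots,m\}$ and $H=\emptyset$, and keep the best sequence.

By Lemma 5 this sequence is within a factor $e^\varepsilon$ of optimal. Since $K=O((\lg N/\varepsilon)^{1/3})$, the number of operations is as claimed. Lemma 1 gives the factor $1+O(\varepsilon)$ for the original model, and dividing $\varepsilon$ by a constant completes the proof. □

## A Matching Lower Bound

In this section we shall prove Theorem 3. We start from the following known consequence of sparsification, the quasi-linear PCP theorem and the reduction to bounded occurrences.

**Theorem 5** (Impagliazzo et al. (2001), Dinur (2007), Papadimitriou and Yannakakis (1991))**.** *There are constants $\gamma>0$ and $k_0$ with the following property. Consider 3-CNF formulas with $s$ clauses and at most $k_0$ occurrences of each variable. Under ETH, for no $\beta<1$ can one distinguish in time $2^{O(s^\beta)}$ the satisfiable formulas from those in which every assignment violates at least $\gamma s$ clauses.*

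We call the latter formulas *far from satisfiable*. The first step is a packing problem with numbers of nearly linear size. Reductions of this kind are due to Chen et al. (2018, 2021). We give a direct construction, using the squared-norm device of Behrend (1946) and the routing argument for rearrangeable networks (Beneš, 1965).

**Lemma 6.** *There is a constant $\lambda$ such that the following holds for every fixed $d\ge2$. From a formula as in Theorem 5 we can compute, in polynomial time, $m=\Theta(s)$ bins with integer targets $\tau_v\le B$ and $O(m)$ items with integer sizes $\Omega(B)$, where $B=\Theta(m^{1+\lambda/(d-1)})$. The sizes and the targets have the same sum. If the formula is satisfiable, some distribution of the items meets every target exactly. If it is far from satisfiable, every distribution misses $\Omega(m)$ targets.*

*Proof.* Implied constants may depend on $d$.

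*Step 1: a graph.* Pad each clause to three literals by repetition, and add two new variables to it. The original clause is true exactly when the new variables can be set so that three of the five literals are true.

For a variable with $r$ occurrences, create a vertex of *demand* $r$ for each of its two literals, and join them by a *main* edge of weight $r$. For a clause, create a vertex of demand $3$ joined to its five literals, and a vertex of demand $2$ joined to their negations. These edges have weight $1$. Each literal vertex then has $r$ such edges. The demands and the weights have the same sum. Degrees, weights and demands are at most a constant $k$ that does not depend on $d$.

Given a satisfying assignment, direct each main edge to the true literal. Direct the other edges away from true literals and towards false ones. The weight entering each vertex then equals its demand.

*Step 2: labels.* Take $b=\Theta(s^{1/(d-1)})$ with $b\ge k$ and $b^{d-1}$ at least the number of vertices. Give the edge ends distinct labels in $\{0,\dots,b-1\}^d$, so that ends at the same vertex differ only in digit $1$. Call one end of each edge left and the other right.

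For $i=1,\dots,d$ do the following. Form the bipartite multigraph in which each edge joins its current left and right labels with digit $i$ deleted. The labels on each side are distinct, so the degrees are at most $b$. By König's theorem there is a proper edge colouring with $b$ colours. Write the colour of each edge into digit $i$ of both its labels. The labels on each side remain distinct.

After $d$ rounds the two labels of every edge agree. Replace the edge by a path of $2d+1$ edges of the same weight. Label these by the successive left labels, followed by the earlier right labels in reverse order. Give each inner vertex this weight as its demand.

Let $m$ be the number of vertices of the new graph. Each edge is determined by its label and its place on its path. Each vertex $v$ has an index $i(v)$ such that the labels of its edges agree outside digit $i(v)$.

*Step 3: numbers.* The *tag* of an edge records its place on its path and, for both its ends $v$, the index $i(v)$ and digit $i(v)$ of the label. Encode tags as positive integers of size $O(b^2)$. An edge with tag $g$, label $x$ and weight $w$ gives two items with vectors

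$$(1,\,g,\,g^2,\dots,g^k,\,x_1,\dots,x_d,\,\|x\|^2,\,e),\qquad e\in\{0,w\}.$$

The item with $e=w$ is *loaded*. Each vertex is a bin. Its target vector is the sum of the vectors of its edges, with the last coordinate replaced by its demand.

Read the vectors as integers in mixed radix, with the first coordinate most significant. Each other radix is one more than $k$ times the upper bound for that coordinate of an item. Let $Q$ be the leading place value and $B=(k+1)Q$. Then $B=\Theta(b^{d+2+k(k+1)})$, so $\lambda=3+k(k+1)$ works. Sizes are at least $Q$, targets are below $B$, and their sums agree.

If the formula is satisfiable, direct every path as in Step 1. Sending each loaded item to the head of its edge, and the other item to the tail, meets all targets.

*Step 4: soundness.* Suppose that bin $v$ meets its target. It holds at most $\deg v\le k$ items, so no carries occur and the vectors add up to the target vector. The count and the power sums show that its items have the same multiset of tags as the edges at $v$. In particular they have the same digits $i(v)$.

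Delete that digit from all labels. Let $\xi$ be the common remainder for the edges at $v$, and let $\xi_1,\xi_2,\dots$ be the remainders for the items. Then $\sum_r\xi_r=(\deg v)\,\xi$ and $\sum_r\|\xi_r\|^2=(\deg v)\|\xi\|^2$, whence $\sum_r\|\xi_r-\xi\|^2=0$. So the bin holds exactly one item from each edge at $v$.

Call a variable true if the bin of its positive literal holds the loaded item of the adjacent edge on its main path. Consider a clause for which the following bins meet their targets: its vertex of demand $3$, the literal vertices of its variables, and all inner vertices of the paths at these vertices.

If all vertices of a path meet their targets, each inner vertex takes one of its $2d+1$ loaded items. Exactly one end therefore takes one. By the demands, a true literal of the clause takes a loaded item only from its main path, and a false literal takes one from each of its other paths. The clause vertex thus receives one loaded item for each true literal. Hence exactly three of the five literals are true, and the original clause is satisfied.

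Each bin matters for $O(1)$ clauses. So $\gamma s$ violated clauses require $\Omega(m)$ missed targets. □

*Proof of Theorem 3.* Take an instance from Lemma 6 with $m$ large, and put

$$L=100B,\qquad q=100mL,\qquad D=\frac{3L^2}{4q}=\frac{3L}{400m}.$$

Each item becomes an action whose cost and weight both equal its size. Each bin $v$ becomes an *anchor* action with cost $L-\tau_v-D$ and weight $L-\tau_v$.

Consider a sequence with $m+\mu$ non-empty compound actions. Let $n_h$ be the number of anchors in position $h$, and put $x_h=C_h+D$. Then $P_h=x_h+(n_h-1)D$ and $\mu=\sum_h(1-n_h)$. Since $\mu=O(m)$, we also have $X:=\sum_hx_h=mL+\mu D\le2mL$. By (1),

$$\mathrm{ECR}=qX+\frac{X^2}2+\frac12\sum_hx_h^2+D\sum_h(n_h-1)T_h .$$

With $E_0=qmL+\frac12m^2L^2+\frac12mL^2$ this becomes

$$\mathrm{ECR}-E_0=\frac{\mu^2D^2}2+\sum_h\Big[(1-n_h)\,\omega_h+\frac12(x_h-L)^2\Big],\tag{7}$$

where $\omega_h=L^2/4+D(mL+L-T_h)$ lies in $[0.23L^2,0.27L^2]$. We consider three cases for a term of the sum.

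- If $n_h=0$, the term is at least $0.23L^2$.
- If $n_h\ge2$, then $x_h-L\ge0.98n_hL-L\ge0.96(n_h-1)L$. The term is at least $(0.46-0.27)L^2$.
- If $n_h=1$, with anchor $v$, the term is half the squared difference between $\tau_v$ and the total size of the items in position $h$.

So the optimum is $E_0$ if the formula is satisfiable. If it is far from satisfiable, the optimum is at least $E_0+\Omega(m)$, because $L^2=\Omega(m)$.

Next we remove the residual weight. Replace it by a new action of weight $q$ and cost $4q$. Suppose that other actions, of total weight $W>0$, share its position or follow it. Move the new action to a new last position. This saves $4qW$ on those actions. Each of them has weight at least its own cost and at least $D$, so the new action is delayed by at most $3W$. The move is therefore an improvement.

Hence the new action is alone and last in every optimal sequence, and the optimum grows by exactly $q(4q+D)$. After normalization the repair probabilities sum to one.

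For a satisfiable formula the optimum is a known number of size $O(m^2L^2)$, and the gap is $\Omega(m)$. A $(1+\varepsilon)$-approximation thus separates the two cases for some $\varepsilon$ with

$$1/\varepsilon=O(mL^2)=O\big(s^{3+2\lambda/(d-1)}\big).$$

Given $\beta<1/3$, choose $d$ so that $\beta(3+2\lambda/(d-1))<1$. An algorithm with the stated running time would then contradict Theorem 5. □

## Conclusion And Further Research

We have shown that every single-fault model with independent actions and postponed system test can be solved to any fixed precision with $O(n\lg n)$ operations. Under ETH, the best dependence on the precision is $2^{(1/\varepsilon)^{1/3\pm o(1)}}$. Taking $q=0$ gives the same conclusions for $1|s\text{-batch}|\sum w_jC_j$ with positive processing times.

The constants are large, and we make no claim that Algorithm 1 is practical. It remains to reduce the logarithmic factors in the exponent, and to see whether Theorem 4 has a counterpart for components that fail independently.
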